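\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\title{Adjusting for Participation Bias When the Relatives Also Select Themselves: Identification and Minimax Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Family-supplemented case-control studies adjust for non-ignorable missing genotypes by genotyping relatives of the non-participants. They assume that the relatives' own participation is unrelated to genotype, although their premise is that genes affect participation. We remove this assumption, together with the missingness model and the disease model. The subject's participation may depend arbitrarily on $L$ SNPs, and the family's availability may depend arbitrarily on the relatives' genotypes at those SNPs. We show that allele sharing between two children identifies the joint genotype distribution of the non-participants, and hence all genetic odds ratios. For a population in Hardy-Weinberg and linkage equilibrium and selection of bounded strength, we prove that this identification is stable with a constant free of $L$. We then determine the minimax number $n^*$ of families needed for accuracy $\delta$:
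\[
\log n^*\asymp \log(1/\delta)\,\log\{2+L/\log(1/\delta)\}.
\]
Thus polynomially many families suffice at any fixed accuracy, although both selection mechanisms have exponentially many parameters. The degree of the polynomial must grow as $\log(1/\delta)$.

\bigskip
\noindent{\bf Keywords:} Participation bias, Non-ignorable missingness, Family-supplemented design, Identity by descent, Conditional likelihood, Minimax sample size.
\end{abstract}

\section{Introduction}
A genetic association estimate can be biased when death, illness or refusal removes subjects in a way that depends on their genes. The family-supplemented design of Chen et al.\ \cite{chen} recovers the lost information from the relatives of those subjects. Wang et al.\ \cite{wang} extended it to covariates and to missingness among controls. Their method treats one single-nucleotide polymorphism (SNP), and uses a logistic missingness model, Hardy-Weinberg equilibrium and a rare disease approximation. It also requires the availability of the relatives to be unaffected by genotype.

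The last requirement is the hardest to defend. An allele that discourages a subject from participating should also discourage a child who inherits it. The child's decision may further involve many other loci and the decisions of the rest of the household. It is therefore unclear whether the design removes participation bias or only moves it to another generation.

Earlier work addresses parts of this question. Allen et al.\ \cite{allen} allowed informatively missing parents in case-parent studies. Li et al.\ \cite{li} identified models in which several variables censor themselves, under completeness and restrictions on how the missingness indicators interact. The closest work is that of Benonisdottir and Kong \cite{bk}. They showed that participation alleles are enriched in segments that participating relatives share identically by descent, and used this to estimate a genetic component of participation. Song et al.\ \cite{song} built a model-based adjustment of heritability on that idea. Sharing has also been used to impute parental genotypes \cite{young}; see \cite{barry} for a review of corrections for selection bias. To our knowledge, no previous result recovers the genotype distribution of non-participants under unrestricted joint selection on the relatives' genotypes. General theory is discouraging. Arbitrary unknown truncation prevents estimation of even a Gaussian distribution \cite{dgtz}. When data are missing at random given $L$ unrestricted binary covariates, estimating a mean takes at least of order $2^L/L$ observations \cite{zeng}.

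In this work, we show that inheritance makes a model-free correction possible, and we find its cost. The use of allele sharing comes from \cite{bk}, and conditioning on the data that drive selection goes back to Ewens and Shute \cite{ewens}. Our contributions are exact identification (Theorem~\ref{t:id}), a stability inequality that does not depend on the number of SNPs (Theorem~\ref{t:stab}), and the minimax sample size up to constants in the exponent (Theorem~\ref{t:main}).

Section~\ref{s:methods} sets out the design, identification, stability and the estimator. Section~\ref{s:results} gives the sample size and treats linkage disequilibrium and other relatives. Section~\ref{s:disc} discusses limitations. All proofs are in the supplementary material.

\section{Methods}\label{s:methods}
\subsection{Framework and Notation}
Let $Y$ be case-control status and $X$ a discrete covariate vector, both always observed. A subject has haplotypes $H=(H^0,H^1)$ at $L$ autosomal SNPs, and genotype $G=H^0+H^1\in\{0,1,2\}^L$. Write $R=1$ if $G$ is observed and $R=0$ otherwise. Then
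\begin{equation}\label{e:mix}
\P(g\mid y,x)=\P(R=1\mid y,x)\P(g\mid y,x,R=1)+\P(R=0\mid y,x)\,\mu(g),
\end{equation}
where $\mu(g)=\P(g\mid y,x,R=0)$. The left side determines all genetic odds ratios, including interactions, and $\mu$ is the only term on the right that is not directly observed. We therefore fix a stratum $(Y,X,R)=(y,x,0)$ and condition on it from now on.

We seek the spouse and two children of each subject in the stratum. Child $i$ has an inheritance vector $I_i\in\{0,1\}^L$ and receives the allele $T_{ij}=H_j^{I_{ij}}$ from the subject at SNP $j$. We assume that $H,I_1,I_2$ are independent. The vectors $I_1,I_2$ have a known common distribution that is unchanged by complementation. Define
\[
Z_j=1\{I_{1j}=I_{2j}\},\qquad C_j=(T_{1j},T_{2j}),\qquad O_j=(C_j,Z_j).
\]
Thus $Z_j=1$ when the children share the subject's allele identically by descent. Let $A=1$ indicate that the family is available. We assume that the family's genotypes and flanking markers then reveal $O=(C,Z)$.

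Our assumption on availability is that, for some unknown positive function $B$,
\begin{equation}\label{e:avail}
\P(A=1\mid H,I_1,I_2)=B(C).
\end{equation}
For example, $A$ may be any function of the children's genotypes at the $L$ SNPs, the spouse's genome and unmeasured household factors. If the spouse's genome, the spouse's meioses and those factors are jointly independent of $(H,I_1,I_2)$ within the stratum, averaging over them gives (\ref{e:avail}). Relatives need not decide independently, and $B$ may differ between strata. The availability assumption of \cite{wang} corresponds to constant $B$.

Put $b=B/\P(A=1)$. The $n$ available families are independent draws from
\[
Q(c,z)=b(c)\,\P(C=c,Z=z).
\]

\subsection{Identification of the Missing Genotype Distribution}
The first result allows any linkage disequilibrium, any departure from Hardy-Weinberg equilibrium and any disease prevalence.

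\begin{Theorem}\label{t:id}
Assume (\ref{e:avail}), $\mu(g)>0$ for all $g$, and $\P(Z=z)>0$ for all $z$. Then $Q$ determines $\mu$.
\end{Theorem}

The proof expresses $\mu$ as a rational function of $Q$. For fixed $L$, the plug-in estimator is therefore root-$n$ consistent and asymptotically normal. For one SNP the formula is
\begin{equation}\label{e:one}
\frac{\mu(2t)}{\mu(1)}=\frac{Q(t,t,0)}{2\{Q(t,t,1)-Q(t,t,0)\}},\qquad t=0,1.
\end{equation}
As an illustration, let $\mu=(0.64,0.32,0.04)$, and let $B$ equal $0.4$, $0.6$, $0.9$ when $T_1+T_2=0,1,2$. The allele frequency is $0.2$, but it is $0.317$ among the transmitted alleles of available families. Formula (\ref{e:one}) returns the correct ratios, $0.128/0.064=2$ and $0.018/0.144=1/8$.

Each ingredient is needed. One child does not suffice even for constant $B$, because at one SNP the law of $T_1$ involves only the allele frequency. Without sharing information no number of children suffices: if $B<1$, a small change from $\P$ to $\P'$ is offset by $B'(c)=B(c)\P(c)/\P'(c)$. If $B$ could be an arbitrary function of $G$, only the product $\mu B$ would be visible.

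\subsection{Conditional Likelihood for Many SNPs}
For large $L$, the identifying formula uses exponentially rare events. To obtain useful bounds we adopt a multilocus version of the population model in \cite{wang}. Fix $0<\kappa\le1/2$ and $M\ge2$. Under $\P_\theta$, the subject's $2L$ alleles are independent, with frequencies $\theta_j\in[\kappa,1-\kappa]$. Recombinations in different intervals are independent, with known probabilities in $[\kappa,1/2]$ between adjacent SNPs.

Let $\mathcal P(L,M,\kappa)$ be the model in which the stratum has density $f(G)$ with respect to $\P_\theta$, where $\theta$, $f$ and $b$ are unknown and
\begin{equation}\label{e:bounds}
1/M\le f\le M,\qquad 1/M\le b\le M.
\end{equation}
By Bayes' rule, $f(g)$ represents $\P(y,x,R=0\mid g)$ up to a constant. It combines the genetic effects on disease, covariates and participation, and may contain interactions of every order. A log-additive factor can be absorbed into $\theta$ and need not obey (\ref{e:bounds}). The bounds on $b$ hold whenever $B\ge1/M$.

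For a given reference value of $\theta$, write $\P_0$, $\E_0$ and $\|\cdot\|_p$ for the law, expectation and norms. Define $Kf=\E_0\{f(G)\mid O\}$. Given $Z$, the SNPs are independent under $\P_0$, so $K$ is the tensor product of the operators
\begin{equation}\label{e:K}
K_jv(t,t',0)=v(t+t'),\qquad K_jv(t,t,1)=(1-\theta_j)v(t)+\theta_jv(t+1).
\end{equation}
Let $P_f$ be the law of $O$ with density $Kf$ relative to $\P_0$. Then $Q=bP_f$, and $b$ cancels from the conditional likelihood of the $n$ families,
\begin{equation}\label{e:lik}
\prod_{i=1}^n P_f(O^{(i)}\mid C^{(i)})\ \propto\ \prod_{i=1}^n\frac{\E_0(f\mid O^{(i)})}{\E_0(f\mid C^{(i)})}.
\end{equation}

\subsection{Stability Properties}
Conditioning discards the whole marginal distribution of $C$. The next theorem shows that the resulting loss does not grow with $L$. Let $\TV$ denote total variation distance, and put
\[
h^2(Q,Q')=\sum_o\{Q(o)^{1/2}-Q'(o)^{1/2}\}^2,\qquad \omega(t)=t\log(e+1/t),\qquad\omega(0)=0.
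\]

\begin{Theorem}\label{t:stab}
There is an absolute constant $a>0$ with the following property. Let $f,f'$ take values in $[1/M,M]$ and have mean one under $\P_0$. For every $L$ and all functions $b\ge1/M$ and $b'\ge0$ of $C$,
\[
\TV(P_f,P_{f'})\le (M/\kappa)^a\,\omega\{h(bP_f,\,b'P_{f'})\}.
\]
For unlinked SNPs, $\omega(t)$ can be replaced by $t$.
\end{Theorem}

The measures $bP_f$ and $b'P_{f'}$ need not be normalized. In words, no choice of availability functions can conceal a difference that randomly sampled families would show.

The bound passes to genotypes. Let $\mu_J$ be the law of $G_J$ for a set $J$ of SNPs. The event $Z_J=0$ is independent of $G$ and has probability at least $\kappa^{|J|}$. On this event $G_J=(T_1+T_2)_J$. Hence
\begin{equation}\label{e:geno}
\TV(\mu_J,\mu'_J)\le\kappa^{-|J|}\TV(P_f,P_{f'}).
\end{equation}

\begin{Corollary}\label{c:net}
Suppose that $\theta$ is known and (\ref{e:bounds}) holds. Let $\mathcal N$ be a finite set of mean-one functions with values in $[1/M,M]$, one of which is within $\varepsilon$ of $f$ in $\|\cdot\|_2$. The maximizer $\hat f$ of (\ref{e:lik}) over $\mathcal N$ satisfies
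\[
\E\TV(P_f,P_{\hat f})\le(M/\kappa)^a\,\omega\big\{(M^2\varepsilon^2+2n^{-1}\log|\mathcal N|)^{1/2}\big\}.
\]
\end{Corollary}

A bounded Lipschitz model for $f$ with $p$ parameters is thus estimated at rate $(p/n)^{1/2}$, up to logarithmic factors, with no model for the relatives.

\subsection{Approach Implementation}\label{s:est}
When $\theta$ is unknown and $f$ has no model, we proceed as follows. For a target accuracy $\delta$, put $\varepsilon=\delta^{4a+5}$ and $d=\lceil(4/\kappa)\log\{1/(\varepsilon\delta)\}\rceil$.
\begin{enumerate}
\item Average $T_{1j}$ over the first $L$ families and truncate the result to $[\kappa,1-\kappa]$, giving $\tilde\theta_j$. Take $\P_0=\P_{\tilde\theta}$.
\item Let $\mathcal F$ be the set of mean-one functions of $G$ with values in $[\delta,1/\delta]$. Let $f^{\le d}$ be the projection of $f$ onto the span of functions of at most $d$ SNPs. Choose a maximal subset $\mathcal N\subset\mathcal F$ whose projections are more than $\varepsilon$ apart in $\|\cdot\|_2$.
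\item Maximize (\ref{e:lik}) over $\mathcal N$ using the remaining families, giving $\hat f$.
\item Let $\hat\mu$ be the law of $G$ under $\hat f\,\P_0$, and substitute it in (\ref{e:mix}).
\end{enumerate}

\section{Results}\label{s:results}
\subsection{Minimax Sample Size}
Fix $k\ge1$. Let $n^*(L,\delta)$ be the least $n$ for which some estimator satisfies
\[
\P\Big\{\max_{|J|\le k}\TV(\hat\mu_J,\mu_J)\le\delta\Big\}\ge\frac34
\]
throughout $\mathcal P(L,M,\kappa)$. By (\ref{e:mix}), this accuracy contributes an error of order $\delta$ to any log odds ratio involving at most $k$ SNPs, provided that its cell frequencies are bounded away from zero.

\begin{Theorem}\label{t:main}
There are positive constants $c_1,c_2,\delta_0$, depending only on $(M,\kappa,k)$, such that for all $L\ge1$ and $0<\delta\le\delta_0$, with $\ell=\log(1/\delta)$,
\[
c_1\,\ell\log(2+L/\ell)\ \le\ \log n^*(L,\delta)\ \le\ c_2\,\ell\log(2+L/\ell).
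\]
The estimator of Section~\ref{s:est} attains the upper bound. The lower bound holds for every admissible recombination map, even if it is known that all $\theta_j=1/2$.
\end{Theorem}

In particular, $n^*=L^{\Theta(\log(1/\delta))}$ when $L\ge\ell^2$. The upper bound uses the fact that children are imperfect proxies. Meiosis damps an interaction of order $d$ exponentially in $d$, so only low-order terms of $f$ need to be learned, as in the low-degree method of \cite{lmn}. Theorem~\ref{t:stab} ensures that $b$ cannot imitate those terms. For the lower bound, we place matching interactions, spread over many SNPs, in $f$ and $b$. Neither can be detected in a small sample, but together they imitate an effect at one SNP.

\subsection{Linkage Disequilibrium and Other Relatives}\label{s:gen}
The upper bound reflects a general principle: identification at one locus implies a correction at many. Let $(G_j,O_j)$, $j=1,\dots,L$, be independent copies of a finite-valued pair under a known law $\P_0$. We call each copy a unit. Let $C_j$ be a fixed function of $O_j$, and put $K_jv=\E_0\{v(G_j)\mid O_j\}$. As before, the data follow $Q=b(C)P_f$ and (\ref{e:bounds}) holds.

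\begin{Theorem}\label{t:gen}
Suppose that (i) no nonconstant function of $G_1$ is determined by $O_1$, and (ii) for positive $v,v'$, the ratio $K_1v'/K_1v$ is a function of $C_1$ only if $v'/v$ is constant. Then $\TV(P_f,P_{f'})\le c\,h(bP_f,b'P_{f'})$ for $f,f',b,b'$ as in Theorem~\ref{t:stab}, and the upper bound of Theorem~\ref{t:main} holds. The constants depend only on $M$, $k$ and the single-unit design.
\end{Theorem}

Condition (ii) is identifiability for $L=1$. Condition (i) excludes perfect proxies such as identical twins. We give two examples.

First, let a unit be a block of linked SNPs in arbitrary linkage disequilibrium, observed through two children. Suppose that all haplotype pairs and sharing patterns have positive probability. Theorem~\ref{t:id} gives (ii). Condition (i) holds because every genotype can produce a fully shared outcome that the completely heterozygous genotype can also produce.

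Second, let a unit be a SNP in a randomly mating population, observed through two full siblings of the subject. Here $C_1$ is their pair of genotypes, and $O_1$ adds the number of alleles they share by descent. If both genotypes are $0$, sharing $0$, $1$ or $2$ alleles gives $G_1$ the support $\{0\}$, $\{0,1\}$ or $\{0,1,2\}$. These three rows of $K_1$ form an invertible triangular matrix, which gives (ii). The last row gives (i). The design is therefore not limited to subjects with children.

\section{Discussion}\label{s:disc}
Relatives can correct participation bias even when they are subject to it. The information that makes this possible is their sharing by descent, which suggests typing flanking markers and recruiting relatives in pairs. Theorem~\ref{t:main} also shows that, as $L$ grows, parametric accuracy requires some structure. By Corollary~\ref{c:net}, structure on $f$ alone is enough.

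Several limitations remain. Assumption (\ref{e:avail}) excludes a direct effect of the subject's genotype on family availability, including an effect on having two children. It also requires the $L$ SNPs to capture the loci through which transmission affects availability. We have treated sharing as known without error. Keeping $\kappa$ fixed as $L$ grows is an idealization. On a map of fixed length, Theorem~\ref{t:stab} and Corollary~\ref{c:net} deteriorate only polynomially in $1/\kappa$, but our exponent $c_2$ grows. Finally, the constants are not optimized and the estimator uses exhaustive search, so Theorem~\ref{t:main} describes the information in the data and does not provide a practical algorithm. Efficient computation and the sharp constant in the exponent are open.

\section*{Supplementary Material}

\subsection*{S1. Proof of Theorem~\ref{t:id}}
For $t\in\{0,1\}^L$ and $S\subset\{1,\dots,L\}$ with indicator vector $1_S$, the law $Q$ determines
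\[
m(t,S)=\frac{Q(t,t,1_S)}{\P(Z=1_S)}=b(t,t)\,\P(T_1=T_2=t\mid Z=1_S).
\]
Outside $S$ the two children carry both of the subject's alleles. Also, $I_{1j}$ is fair given $Z$, because complementing both inheritance vectors preserves $Z$. Let $t^j$ be $t$ with coordinate $j$ flipped. Then
\[
m(t,\emptyset)=b(t,t)\mu(2t),\qquad m(t,\{j\})-m(t,\emptyset)=\tfrac12\, b(t,t)\mu(t+t^j)>0.
\]
This gives (\ref{e:one}). Exchanging $t$ and $t^j$ in the second identity and dividing determines $b(t,t)/b(t^j,t^j)$. The cube is connected, so all $b(t,t)$ are determined up to a common factor.

Summing over the coordinates of $t$ in $S$ gives
\[
\sum_{t_S}\frac{m(t,S)}{b(t,t)}=\P(G_j=2t_j\text{ for all }j\notin S).
\]
For $S=\{1,\dots,L\}$ the right side is one, which fixes the common factor. We therefore know the mean of every product $\prod_jv_j(G_j)$ in which each $v_j$ is one of $1$, $1\{g=0\}$ and $1\{g=2\}$. These products span all functions of $G$. \qed

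\subsection*{S2. Two Inequalities for Independent Units}
In this section the finite-valued pairs $(G_j,O_j)$ are independent under $\P_0$, but need not be identically distributed. Each $C_j$ is a function of $O_j$. The symbols $\E_j$, $\Var_j$, $\Cov_j$ and $\osc_j$ (maximum minus minimum) refer to varying $O_j$ with all other coordinates fixed. Put $\Gamma(\varphi)=\sum_j\Var_j\varphi$.

The first lemma is an $L^1$ Poincar\'e inequality of a known type \cite{tal,bg}. We include a semigroup proof in the style of \cite{ivv}.

\begin{Lemma}\label{l:poin}
For every function $\varphi$ of $O$, $\ \|\varphi-\E_0\varphi\|_1\le2\,\E_0\{\Gamma(\varphi)^{1/2}\}$.
\end{Lemma}

\begin{proof}
Let $N_t=\prod_j\{e^{-t}\mathrm{Id}+(1-e^{-t})\E_j\}$, and let $|\psi|\le1$. Then $N_t\psi(o)=\E\psi(O')$, where independently each $O'_j$ equals $o_j$ with probability $e^{-t}$ and is otherwise redrawn from $\P_0$. Put $m_j(\cdot)=\E\{\psi(O')\mid O'_j=\cdot\}$. The law of $O'_j$ is at least $1-e^{-t}$ times that of $O_j$, so
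\[
\Var_j(N_t\psi)(o)=e^{-2t}\Var m_j(O_j)\le\frac{e^{-2t}}{1-e^{-t}}\Var m_j(O'_j).
\]
By orthogonality, $\sum_j\Var m_j(O'_j)\le\Var\psi(O')\le1$. The generator of $N_t$ is $\sum_j(\E_j-\mathrm{Id})$, so the Cauchy-Schwarz inequality gives
\[
\Cov(\varphi,\psi)=\int_0^\infty\E_0\sum_j\Cov_j(\varphi,N_t\psi)\,dt\le\E_0\{\Gamma(\varphi)^{1/2}\}\int_0^\infty\frac{e^{-t}\,dt}{(1-e^{-t})^{1/2}}.
\]
The last integral equals $2$. Take $\psi$ to be the sign of $\varphi-\E_0\varphi$.
\end{proof}

The second lemma is the main step.

\begin{Lemma}\label{l:key}
Let $\Lambda\ge M\ge2$, and suppose that for every $j$:
\begin{enumerate}
\item[(a)] each possible value of $O_j$ has probability at least $1/\Lambda$;
\item[(b)] $\|K_jv\|_2^2\le(1-1/\Lambda)\|v\|_2^2$ whenever $\E_0v(G_j)=0$;
\item[(c)] for $v$ with values in $[1/M,M]$ and any real $v'$, the ratio $r=K_jv'/K_jv$ satisfies $\osc_jr\le\Lambda\max|r(o)-r(o')|$, the maximum being over pairs with the same value of $C_j$.
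\end{enumerate}
Let $f$ take values in $[1/M,M]$, let $f'$ be any function of $G$, and put $u=Kf'/Kf$. Then, for an absolute constant $a_0$,
\[
\|u-\E_0u\|_1\le\Lambda^{a_0}\,\eta,\qquad\text{where }\eta=\inf_w\|u-w(C)\|_2.
\]
\end{Lemma}

\begin{proof}
We write $\lesssim$ for an inequality that holds up to an absolute power of $\Lambda$. For $0\le j\le L$ define
\[
\mathcal G_j=\sigma(O_1,\dots,O_j,C_{j+1},\dots,C_L),\quad F_j=\E_0(f\mid\mathcal G_j),\quad F'_j=\E_0(f'\mid\mathcal G_j),\quad u_j=F_j'/F_j.
\]
Then $u_L=u$ and $u_0$ is a function of $C$. Let $\P_*$ have density proportional to $F_L$. Its densities relative to $\P_0$, both unconditional and given $C$, lie in $[M^{-2},M^2]$. Moreover $u_j=\E_*(u\mid\mathcal G_j)$ is a $\P_*$-martingale, and $u_0$ minimizes $\E_*\{u-w(C)\}^2$. With $V=\E_0\{(u-u_0)^2\mid C\}$, orthogonality of martingale increments therefore gives
\begin{equation}\label{e:mart}
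\E_0V\lesssim\eta^2,\qquad\sum_j\|u_j-u_{j-1}\|_2^2\lesssim\eta^2,\qquad\E_0\{(u_{j-1}-u_0)^2\mid C\}\lesssim V.
\end{equation}

\emph{Step 1: one unit at a time.} Fix all coordinates except $O_j$. Then $F_j=K_jv$ and $F'_j=K_jv'$ for some $v,v'$ as in (c). Since $u_{j-1}$ depends on $O_j$ only through $C_j$, conditions (c) and (a) give
\[
(\osc_ju_j)^2\le4\Lambda^2\max_{o_j}(u_j-u_{j-1})^2\le4\Lambda^3\,\E_j(u_j-u_{j-1})^2.
\]
Each value of $u_{j-1}$ is a weighted average of values of $u_j$ over $O_j$, so $\osc_ju_{j-1}\le\osc_ju_j$. By (\ref{e:mart}),
\[
U:=\sum_j\E_0\{(\osc_ju_{j-1})^2\mid C\}\quad\text{satisfies}\quad\E_0U\lesssim\eta^2.
\]

\emph{Step 2: smoothness of the weights.} Let $f=\sum_Sf_S$ be the Hoeffding decomposition. Then $F_L=\sum_SKf_S$ is the Hoeffding decomposition of $F_L$. Tensorizing (b) gives
\[
\E_0\Gamma(F_L)=\sum_S|S|\,\|Kf_S\|_2^2\le\sum_S|S|(1-1/\Lambda)^{|S|}\|f_S\|_2^2\le\Lambda M^2.
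\]
The projection $\E_0(\cdot\mid\mathcal G_{j-1})$ commutes with $\E_j$, so $\E_0\Var_jF_{j-1}\le\E_0\Var_jF_L$. By (a), $(\osc_j\varphi)^2\le4\Lambda\Var_j\varphi$ for every $\varphi$. Hence
\[
W:=\sum_j\E_0\{(\osc_jF_{j-1})^2\mid C\}\quad\text{satisfies}\quad\E_0W\lesssim1.
\]

\emph{Step 3: the gradient of $u_0$.} Let $c,c'$ differ only at $j$. Let $\langle\cdot\rangle$ denote the average over $o=(O_1,\dots,O_{j-1})$ under $\P_0(\cdot\mid C=c)$. This law is the same for $c$ and $c'$. At both points, $\langle F_{j-1}\rangle=F_0$ and $\langle F_{j-1}u_{j-1}\rangle=F_0u_0$. Expanding the right side below therefore verifies that
\begin{align*}
F_0(c')\{u_0(c')-u_0(c)\}
={}&\big\langle F_{j-1}(o,c')\{u_{j-1}(o,c')-u_{j-1}(o,c)\}\big\rangle\\
&+\big\langle\{F_{j-1}(o,c')-F_{j-1}(o,c)\}\{u_{j-1}(o,c)-u_0(c)\}\big\rangle.
\end{align*}
Now $\Var_ju_0(c)\le\max_{c'}\{u_0(c')-u_0(c)\}^2$. Apply the Cauchy-Schwarz inequality to each average, use the last part of (\ref{e:mart}), and sum over $j$. This yields the pointwise bound
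\[
\Gamma(u_0)\lesssim U+WV.
\]
By Lemma~\ref{l:poin},
\[
\|u_0-\E_0u_0\|_1\lesssim\E_0U^{1/2}+\E_0(WV)^{1/2}\le(\E_0U)^{1/2}+(\E_0W\,\E_0V)^{1/2}\lesssim\eta.
\]
Finally, $\|u-u_0\|_1\le(\E_0V)^{1/2}\lesssim\eta$, and the lemma follows.
\end{proof}

\subsection*{S3. Proof of Theorem~\ref{t:stab}}
Here $\lesssim$ hides an absolute power of $M/\kappa$. Put $F=Kf$, $F'=Kf'$, $u=F'/F$ and $h=h(bP_f,b'P_{f'})$.

\emph{Reduction.} We have $h^2=\E_0[bF'\{u^{-1/2}-(b'/b)^{1/2}\}^2]$, where $bF'\ge M^{-2}$ and $u^{-1/2}\in[1/M,M]$. Truncating $(b'/b)^{1/2}$ to this interval can only reduce the difference in braces. On the interval, $t\mapsto t^{-2}$ is $2M^3$-Lipschitz. This gives the first of the inequalities
\begin{equation}\label{e:red}
\eta:=\inf_w\|u-w(C)\|_2\le2M^4h,\qquad\TV(P_f,P_{f'})\le M\|u-\E_0u\|_1.
\end{equation}
The second follows from $2\TV=\E_0(F|u-1|)$ and $1-\E_0u=\E_0\{F(u-\E_0u)\}$.

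\emph{One SNP.} Suppose that $\P_0(Z_j=1)\in[\kappa^2,1-\kappa^2]$. We check (a)--(c) with $\Lambda=(M/\kappa)^4$. Each of the six values of $O_j$ has probability at least $\kappa^4$, which gives (a).

A centered $v(G_j)$ has orthogonal projections of equal norm onto the two alleles. Hence
\begin{equation}\label{e:half}
\E_0\{(K_jv)^2\mid Z_j\}\le2^{-Z_j}\|v\|_2^2,
\end{equation}
which gives (b).

For (c), put $\rho_g=v'(g)/v(g)$. By (\ref{e:K}),
\[
r(t,t',0)=\rho_{t+t'},\qquad r(t,t,1)-r(t,t,0)=p_t(\rho_1-\rho_{2t}),
\]
for weights $p_t\in[\kappa/M^2,1]$. All values of $r$ are averages of the $\rho_g$. So $\osc_jr\le|\rho_1-\rho_0|+|\rho_1-\rho_2|$, which gives (c).

For unlinked SNPs, Lemma~\ref{l:key} and (\ref{e:red}) now prove the theorem without the logarithm.

\emph{Linked SNPs.} The sequence $Z$ is a symmetric Markov chain with switching probabilities in $[\kappa,1/2]$. Let $\Pi_e$ and $\Pi_o$ be the conditional expectations under $\P_0$ given the $O_j$ at even and at odd $j$. Given the even observations, the odd pairs $(G_j,O_j)$ are independent, with sharing probabilities in $[\kappa^2,1-\kappa^2]$. Apply Lemma~\ref{l:key} conditionally, with $f$ and $f'$ averaged over the even genotypes, and then take expectations. Do the same with the parities exchanged. We obtain
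\begin{equation}\label{e:par}
\|u-\Pi_eu\|_1+\|u-\Pi_ou\|_1\lesssim\eta.
\end{equation}

We combine these bounds by Dobrushin's contraction argument. Put $s_j=2Z_j-1$. The conditional mean of $s_j$ given its neighbors is an odd function of them. It therefore equals $\alpha_js_{j-1}+\alpha'_js_{j+1}$, with absent terms omitted, and $|\alpha_j|+|\alpha_j'|\le\lambda:=1-2\kappa^2$. For a function $\varphi$ of $Z$, let $\Delta_j\varphi$ be the largest change caused by flipping $Z_j$. If $\varphi$ involves only one parity and $\Pi'$ conditions on the other, then
\[
\Delta_i(\Pi'\varphi)\le|\alpha_{i+1}|\Delta_{i+1}\varphi+|\alpha'_{i-1}|\Delta_{i-1}\varphi,\qquad\text{so}\qquad\sum_i\Delta_i(\Pi'\varphi)\le\lambda\sum_j\Delta_j\varphi.
\]
The operator $\Pi=\Pi_e\Pi_o\Pi_e$ is self-adjoint and nonnegative, and its range consists of functions of the even $Z_j$. A centered eigenfunction with positive eigenvalue is a nonconstant function of this kind, so its eigenvalue is at most $\lambda^2$. Thus $\|\Pi^mu-\E_0u\|_2\le\lambda^{2m}M^2$.

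Conditional expectations contract $L^1$. Telescoping over the $3m$ factors of $\Pi^m$ and using (\ref{e:par}) gives $\|u-\Pi^mu\|_1\lesssim m\eta$. Therefore
\[
\|u-\E_0u\|_1\lesssim mh+\lambda^{2m}.
\]
Take $m=\lceil\kappa^{-2}\log(e+1/h)\rceil$, or let $m\to\infty$ if $h=0$, and apply (\ref{e:red}). \qed

\subsection*{S4. Proof of Corollary~\ref{c:net}}
For a candidate $f'$, define $Q_{f'}(o)=Q(c)P_{f'}(o\mid c)$. It has the form $b'(C)P_{f'}$. The next lemma is a conditional version of a standard likelihood bound \cite{jli}.

\begin{Lemma}\label{l:mle}
Let $Q=bP_f$ with $f>0$ and $0<b\le M$. Let $\hat f$ maximize (\ref{e:lik}) over a finite set $\mathcal N$ of positive mean-one functions. For every $f'\in\mathcal N$,
\[
\E\,h^2(Q,Q_{\hat f})\le\frac{M\|K(f-f')\|_2^2}{\min f'}+\frac{2\log|\mathcal N|}{n}.
\]
\end{Lemma}

\begin{proof}
For $v\in\mathcal N$, put $S_v=\sum_i\log(Q_v/Q)(O^{(i)})$ and $\alpha_v=1-h^2(Q,Q_v)/2$. Then $\E\sum_ve^{S_v/2}\alpha_v^{-n}=|\mathcal N|$. Keeping the term $v=\hat f$ and applying Jensen's inequality gives
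\[
\E(S_{\hat f}/2-n\log\alpha_{\hat f})\le\log|\mathcal N|.
\]
Since $S_{\hat f}\ge S_{f'}$ and $-\log\alpha_v\ge h^2(Q,Q_v)/2$, we obtain $\E h^2(Q,Q_{\hat f})\le\KL(Q\|Q_{f'})+2n^{-1}\log|\mathcal N|$. The laws $Q$ and $P_f$ agree given $C$, and $Q(c)\le MP_f(c)$. The chain rule therefore gives $\KL(Q\|Q_{f'})\le M\KL(P_f\|P_{f'})$. Bound the last divergence by the $\chi^2$ divergence $\E_0\{(Kf-Kf')^2/Kf'\}$.
\end{proof}

The corollary follows from this lemma and Theorem~\ref{t:stab}, because $\omega$ is increasing and concave. \qed

\subsection*{S5. Proof of the Upper Bound in Theorem~\ref{t:main}}
Throughout, $\delta$ is sufficiently small in terms of $(M,\kappa,k)$.

\emph{The reference law.} The density of $Q$ relative to $\P_\theta$ has mean one and is at most $M^2$. The $T_{1j}$ are independent under $\P_\theta$, so Bessel's inequality gives $\sum_j(\E_QT_{1j}-\theta_j)^2\le M^2/4$. The variances of the $L$ sample means sum to at most $1/4$. By Markov's inequality, $\sum_j(\tilde\theta_j-\theta_j)^2\le5M^2$ with probability at least $0.9$. Condition on a value of $\tilde\theta$ with this property, and let $\P_0=\P_{\tilde\theta}$.

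Relative to $\P_0$, the stratum has density $f^\circ=f\,d\P_\theta/d\P_0$, which is a function of $G$. Under $\P_0$, $\log(d\P_\theta/d\P_0)$ is a sum of $2L$ independent terms. Each of the two terms at SNP $j$ has range at most $|\theta_j-\tilde\theta_j|/\kappa^2$ and absolute mean at most $(\theta_j-\tilde\theta_j)^2/\kappa^2$. By Hoeffding's lemma, for every real $s$, $\E_0(f^\circ)^s$ is bounded in terms of $(s,M,\kappa)$ alone.

Consequently, truncating $f^\circ$ to $[2\delta,1/(2\delta)]$ changes it in $\|\cdot\|_2$ by $O(\delta^s)$ for every $s>0$, uniformly in $L$. Dividing the truncated function by its mean gives $\tilde f\in\mathcal F$ with $\|f^\circ-\tilde f\|_2\le\varepsilon$.

\emph{Approximation.} Let $\varphi=\sum_S\varphi_S$ be the Hoeffding decomposition of a function of $G$. Given $Z$, the functions $K\varphi_S$ are orthogonal. The conditional probability that $Z_j=1$, given the preceding indicators, is at least $\kappa$. So (\ref{e:half}) gives
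\[
\|K\varphi_S\|_2^2\le\E_0\big(2^{-\sum_{j\in S}Z_j}\big)\|\varphi_S\|_2^2\le(1-\kappa/2)^{|S|}\|\varphi_S\|_2^2.
\]
By the choice of $d$, $\|K(\varphi-\varphi^{\le d})\|_2\le\varepsilon\delta\|\varphi\|_2$. By maximality, some $f'\in\mathcal N$ has $\|(\tilde f-f')^{\le d}\|_2\le\varepsilon$. Since $\|\tilde f-f'\|_2\le1/\delta$, it follows that $\|K(f^\circ-f')\|_2\le3\varepsilon$.

\emph{Sample size.} The projections of $\mathcal F$ lie in a ball of radius $1/\delta$ and dimension
\[
D=\sum_{i\le d}\binom Li2^i\le\binom{2L+d}{d}\le\{e(1+2L/d)\}^d.
\]
Comparing volumes gives $\log|\mathcal N|\le D\log\{1+2/(\varepsilon\delta)\}$. Take
\[
n=L+\big\lceil2\varepsilon^{-2}D\log\{1+2/(\varepsilon\delta)\}\big\rceil.
\]
Since $\ell\le d=O(\ell)$, we have $\log n=O\{\ell\log(2+L/\ell)\}$.

\emph{Error.} Lemma~\ref{l:mle}, applied with $f^\circ$, gives $\E h^2(Q,Q_{\hat f})\le10M\varepsilon^2/\delta$. Also,
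\[
h^2(Q,bP_{\tilde f})\le M\,\E_0\{(Kf^\circ-K\tilde f)^2/K\tilde f\}\le M\varepsilon^2/\delta.
\]
With conditional probability at least $0.9$, therefore,
\[
h(bP_{\tilde f},Q_{\hat f})\le11\varepsilon(M/\delta)^{1/2}\le\varepsilon/\delta.
\]
Apply Theorem~\ref{t:stab} with $1/\delta$ in place of $M$. Using $\delta\le\kappa$ and $\omega(t)\le2t^{1/2}$ for $t\le1$, we get
\[
\TV(P_{\tilde f},P_{\hat f})\le2\delta^{-2a}(\varepsilon/\delta)^{1/2}=2\delta^2.
\]
Thus $\TV(P_{f^\circ},P_{\hat f})\le3\delta^2$. By (\ref{e:geno}), the error is at most $3\kappa^{-k}\delta^2\le\delta$ for all $|J|\le k$. The overall probability is at least $0.81$. \qed

\subsection*{S6. Proof of the Lower Bound in Theorem~\ref{t:main}}
We use the mixture method \cite{ing} and two Gaussian inequalities \cite{blm}. If $\xi$ is a standard normal vector and $\zeta(\xi)$ is centered and $c$-Lipschitz, then
\begin{equation}\label{e:gauss}
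\E\zeta^2\le c^2,\qquad\E e^{t\zeta}\le e^{t^2c^2/2}.
\end{equation}

Let all $\theta_j=1/2$. For any recombination map, the pairs $(G_j,T_{1j})$ are independent and identically distributed under $\P_0$. Put $y_j=2T_{1j}-1$. Using independent auxiliary randomization, draw signs $x_j$ with conditional means $G_j-1$. The pairs $(x_j,y_j)$ are independent, each sign is fair, and $\E_0x_jy_j=1/2$.

\emph{A nearly constant polynomial with no low-order terms.} Let $d\ge1$ now be any integer with $m=\lfloor(L-1)/(2d)\rfloor\ge3$. Choose $2d$ disjoint blocks of $m$ SNPs from $\{2,\dots,L\}$. Let $V_i$ be twice the average of $x_jy_j$ over block $i$. The $V_i$ are independent, with mean $1$ and variance $3/m$. Define
\[
p=\sum_{S\subset\{1,\dots,2d\},\ |S|\ge d}\ \prod_{i\in S}V_i\prod_{i\notin S}(1-V_i).
\]
The same sum over all $S$ equals one. Since $\|V_i\|_2\le2$, the omitted terms give
\begin{equation}\label{e:flat}
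\|1-p\|_2\le4^d2^d(3/m)^{d/2}=(192/m)^{d/2}=:\rho.
\end{equation}

Expand $p=\sum_U\alpha_Ux_Uy_U$, where $x_U=\prod_{j\in U}x_j$ and $y_U=\prod_{j\in U}y_j$. Each $U$ has at least $d$ elements, and at most one in each block. Put $\tau=\sum_U|\alpha_U|$. Then
\[
1=\E_0p\le\tau\le\sum_S2^{|S|}3^{2d-|S|}=25^d.
\]
All $m^{|U|}$ sets that meet the same blocks as $U$ have the same coefficient, so $w_U:=|\alpha_U|/\tau\le m^{-d}\le\rho^2$. Define the unit vectors
\[
\Phi=(w_U^{1/2}x_U)_U,\qquad\Psi=(\operatorname{sign}(\alpha_U)\,w_U^{1/2}y_U)_U.
\]
Then $\Phi\cdot\Psi=p/\tau$. For any random variable $W$, Bessel's inequality gives
\begin{equation}\label{e:bessel}
|\E_0(W\Phi)|\le\rho\|W\|_2,\qquad|\E_0(W\Psi)|\le\rho\|W\|_2.
\end{equation}

\emph{The hypotheses.} Let $\xi$ be a standard normal vector indexed by the sets $U$. It is held fixed under $\E_0$. Put $\sigma=G_1-1$ and
\begin{align*}
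\varphi_\xi&=\sin(\xi\cdot\Phi)-\E_0\sin(\xi\cdot\Phi),&f_\xi&=1+\sigma\,\E_0(\varphi_\xi\mid G)/4,\\
\psi_\xi&=\sin(\xi\cdot\Psi)-\E_0\sin(\xi\cdot\Psi),&b_\xi&=1+\psi_\xi/4.
\end{align*}
Both $f_\xi$ and $b_\xi$ take values in $[1/2,3/2]$, and $b_\xi$ is a function of $C$. The variable $\sigma$ is centered and independent of $(\varphi_\xi,\psi_\xi)$, so $\E_0f_\xi=\E_0(b_\xi f_\xi)=1$. Each pair $(f_\xi,b_\xi)$ therefore belongs to the model, and gives $G_1$ the law $(1/4,1/2,1/4)$. Its observed density relative to $\P_0$ is
\[
q_\xi=\E_0\{(1+\psi_\xi/4)(1+\sigma\varphi_\xi/4)\mid O\}\in[1/4,9/4].
\]
The competing hypothesis is $b=1$ and $f_*=1+\gamma\sigma/16$, where $\gamma=e^{-1}\sinh(1/\tau)$. Its observed density is $q_*=Kf_*\ge1/2$. Its law of $G_1$ differs from $(1/4,1/2,1/4)$ by $\gamma/64\ge25^{-d}/174$ in total variation.

\emph{One observation.} Let $\bar q=\E_\xi q_\xi$. Both $\varphi_\xi$ and $\psi_\xi$ are odd in $\xi$, so
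\[
\bar q=1+\E_0\{\sigma\,\E_\xi(\varphi_\xi\psi_\xi)\mid O\}/16.
\]
The Gaussian characteristic function gives $\E_\xi\{\sin(\xi\cdot\Phi)\sin(\xi\cdot\Psi)\}=e^{-1}\sinh(p/\tau)$. The two centering constants are odd in $\xi$, bounded by one, and $\rho$-Lipschitz by (\ref{e:bessel}). By (\ref{e:gauss}), they change this expectation by at most $3\rho$. Since $e^{-1}\sinh$ is $1$-Lipschitz on $[-1,1]$, (\ref{e:flat}) gives $\|\bar q-q_*\|_2\le\rho/4$. Hence $\KL(\bar q\|q_*)\le\rho^2/8$. By Pinsker's inequality, the laws of $n$ independent observations from $\bar q$ and from $q_*$ are within $\rho n^{1/2}/4$ in total variation.

\emph{The mixture.} Draw $\xi$ once, and then draw $n$ observations from $q_\xi$. The $\chi^2$ divergence of their law from that of $n$ independent draws from $\bar q$ satisfies
\[
1+\chi^2=\E_{\xi,\xi'}(1+\zeta)^n,\qquad\zeta=\E_0\{(q_\xi-\bar q)r\},\qquad r=(q_{\xi'}-\bar q)/\bar q,
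\]
where $\xi'$ is an independent copy of $\xi$. Here $1+\zeta\ge0$ and $|r|\le8$. For fixed $\xi'$, the function $\zeta$ is centered in $\xi$, and its gradient is
\[
\E_0\{(W_1-\E_0W_1)\cos(\xi\cdot\Phi)\Phi\}+\E_0\{(W_2-\E_0W_2)\cos(\xi\cdot\Psi)\Psi\},
\]
where $W_1=r\sigma(1+\psi_\xi/4)/4$ and $W_2=r(1+\sigma\varphi_\xi/4)/4$. Both are bounded by $3$ in absolute value, so $\zeta$ is $6\rho$-Lipschitz by (\ref{e:bessel}). By (\ref{e:gauss}), $1+\chi^2\le\exp(18n^2\rho^2)$.

If $n\rho\le1/20$, the mixture and the competing hypothesis are therefore within
\[
\tfrac12(e^{0.045}-1)^{1/2}+\tfrac1{80}<\tfrac14
\]
in total variation. If also $\delta\le25^{-d}/400$, an estimator of the required accuracy would distinguish them with both error probabilities at most $1/4$. That requires total variation at least $1/2$, a contradiction. Thus
\begin{equation}\label{e:lower}
n^*(L,\delta)\ge\tfrac1{20}(m/192)^{d/2}\qquad\text{whenever }\delta\le25^{-d}/400.
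\end{equation}

\emph{Conclusion.} Take $d=\lfloor\log\{1/(400\delta)\}/\log25\rfloor$, which lies in $[\ell/4,\ell/3]$ for small $\delta$. There is an absolute constant $c_0$ such that $L/\ell\ge c_0$ implies $m/192\ge(2+L/\ell)^{1/2}$. In that case (\ref{e:lower}) gives the result.

If $L/\ell<c_0$, take $b=1$ and compare $f=1$ with $f=1+12\delta\sigma$. The laws of $G_1$ differ by $3\delta$ in total variation, and the $\chi^2$ divergence per observation is at most $72\delta^2$. Pinsker's inequality gives $n^*\ge1/(144\delta^2)$. So $\log n^*\ge\ell$ for small $\delta$, which suffices in this case. \qed

\subsection*{S7. Proof of Theorem~\ref{t:gen}}
We check the conditions of Lemma~\ref{l:key}. Condition (a) holds by finiteness. Equality in $\|K_1v\|_2\le\|v\|_2$ means that $v(G_1)$ is determined by $O_1$, so (i) gives (b).

Both sides of (c) are homogeneous in $v'$, and are unchanged when a multiple of $v$ is added to $v'$. Adding a large multiple makes $v'$ positive. Hence, by (ii), the right side vanishes only when $v'$ is a multiple of $v$. It is therefore continuous and positive on the compact set of pairs with $1/M\le v\le M$, $v'\perp v$ and $\|v'\|_2=1$. The left side is bounded on this set, which gives (c).

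The derivation of (\ref{e:red}) and the proof of Lemma~\ref{l:mle} do not use the particular design. Lemma~\ref{l:key} and (\ref{e:red}) thus give the stability inequality.

For the sample size, put $\varepsilon=\delta^2$. By (b), there is $d$ with $\ell\le d=O(\ell)$ such that $\|K(\varphi-\varphi^{\le d})\|_2\le\varepsilon$ whenever $\|\varphi\|_2\le M$. Form $\mathcal N$ as in Section~\ref{s:est}, using the known $\P_0$ and functions with values in $[1/M,M]$. Some $f'\in\mathcal N$ then has $\|K(f-f')\|_2\le2\varepsilon$. If $G_1$ takes $q$ values, the projections have dimension at most $\binom{qL+d}{d}$. As in S5, a sample with $\log n=O\{\ell\log(2+L/\ell)\}$ gives $\TV(P_f,P_{\hat f})=O(\delta^2)$ with probability at least $3/4$.

Finally, $K_1$ is injective. Indeed, if $K_1v=0$, then (ii) applied to $1$ and $1+tv$ for small $t$ shows that $v$ is constant, and hence zero. So the law of $G_J$ is a linear function of the law of $O_J$, with norm bounded in terms of $k$ and the design when $|J|\le k$. The genotype error is $O(\delta^2)$, which is at most $\delta$ for small $\delta$. \qed

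\end{document}
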